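# GB-PANDAS with wrong service rates: Which routing weights preserve throughput optimality?

Claude

*Autonomous unpublished manuscript*

## Abstract

The GB-PANDAS algorithm balances load across $N$ levels of data locality using weights computed from the service rates $\alpha_1>\dots>\alpha_N$. We ask which wrong weights keep it throughput optimal on every system, whatever its size and data placement. Service times have arbitrary distributions with finite means. We assume that the workload index does not exaggerate the slowdown between consecutive levels; the true workload and the plain task count both qualify. Under this assumption, the routing weights are throughput optimal on every system if and only if a functional equation on an interval has a monotone solution. Otherwise the backlog grows linearly on some rack hierarchy, at a load inside the capacity region.

With two levels, every increasing choice of routing weights works. With three levels, it is enough to know one integer. With four levels and generic rates there is a threshold. Small errors in the routing weights are harmless if $\alpha_2\alpha_3<\alpha_1\alpha_4$, while only exact power laws of the true rates work if $\alpha_2\alpha_3>\alpha_1\alpha_4$.

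**Keywords:** Affinity scheduling, data locality, weighted-workload routing, throughput optimality, misspecified rates.

## 1 Introduction

In affinity scheduling, the speed at which a task runs depends on the server that runs it. Yekkehkhany, Hojjati and Hajiesmaili [1] proposed GB-PANDAS for systems with $N$ such speeds, called locality levels. The algorithm sends each task to a server that minimizes the product of the server's workload and the task's mean service time there. It is throughput optimal without knowledge of the arrival rates, but it uses all $N$ service rates.

Later work learns these rates online [7] or simulates the effect of errors in them [8]. In this work, we ask how much of this information the algorithm needs. We fix the weights once and require throughput optimality on every $N$-level system, so the guarantee must survive adding servers and moving data.

Theorem 1 gives a necessary and sufficient condition on the routing weights. Sufficiency assumes a *conservative* workload index, meaning one that does not exaggerate the slowdown from any level to the next. Counting tasks is conservative and needs no rates. Necessity holds for every index.

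### 1.1 Consequences for Racks and Super Racks

With a conservative index, Theorem 2 solves the condition in the following cases.

- **Two levels.** Any fixed factor larger than one can be used to penalize remote service.
- **Three levels.** It suffices to know the integer part of $\log(\alpha_1/\alpha_3)/\log(\alpha_1/\alpha_2)$.
- **Four levels, generic rates.** If $\alpha_2\alpha_3<\alpha_1\alpha_4$, all routing weights close to the true ones work, with a tolerance independent of the system. If $\alpha_2\alpha_3>\alpha_1\alpha_4$, the weights must be exactly proportional to $\alpha_n^{-\theta}$ for some $\theta>0$.

The four rates simulated in [1] admit only power laws. For them, an arbitrarily small error in one routing weight destroys throughput optimality on some data center. Corollary 1 shows that, with a conservative index, the capacity lost to a small error is small.

Sections 2 and 3 describe the model and the algorithm. Section 4 proves the characterization, and Section 5 solves it in the cases above. Section 6 reviews related work and Section 7 concludes. The lemmas are proved in the Appendix.

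## 2 System Model

Time is slotted. Fix $N\ge2$ and $\alpha_1>\dots>\alpha_N>0$.

**Task Type:** An *$N$-level system* has a set $\mathcal M$ of $M$ servers, a finite set $\mathcal L$ of task types, and an arbitrary level $\ell(L,m)\in\{1,\dots,N\}$ for each type $L$ and server $m$.

A *rack hierarchy* is the following special case. There are $N$ nested partitions of $\mathcal M$, running from single servers through racks and super racks to the whole set. Blocks may differ in size. Let $\ell(j,m)$ be the index of the first partition in which servers $j$ and $m$ share a block, so that
$$\ell(j,m)\le\max\{\ell(j,k),\ell(k,m)\}.\tag{1}$$
A type is a set $L$ of three servers, its replicas, and $\ell(L,m)=\min_{j\in L}\ell(j,m)$.

**Service Process:** Service is non-preemptive. Service times are positive integers, independent of each other and of the arrivals. At level $n$ they have an arbitrary distribution with mean $1/\alpha_n$.

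**Arrival Process:** The vectors of arrivals in different slots are i.i.d., with mean $\lambda_L\ge0$ for type $L$. The total number of arrivals in a slot is at most a constant $C_A$ and is zero with positive probability.

### 2.1 The Capacity Region

A *decomposition* of $\lambda$ is a nonnegative array $f$ with $\sum_m f_{L,m}=\lambda_L$ for all $L$. It puts load $\sum_L f_{L,m}/\alpha_{\ell(L,m)}$ on server $m$. As in [1], the capacity region $\Lambda$ consists of the vectors $\lambda$ that have a decomposition with all loads below one. We write $\Lambda(\beta)$ for the region computed with rates $\beta$ in place of $\alpha$.

## 3 The GB-PANDAS Algorithm with General Weights

Server $m$ has one queue per level. Let $Q_m^n(t)$ be the length of its level-$n$ queue, including any task in service. The algorithm has *routing weights* $0<\sigma_1<\dots<\sigma_N$ and *workload weights* $c_1,\dots,c_N>0$. The workload index of server $m$ is
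$$W_m(t)=\sum_n c_nQ_m^n(t).$$
For $x\in[0,\infty)^{\mathcal M}$, let
$$\Gamma_L(x)=\operatorname*{arg\,min}_m\ \sigma_{\ell(L,m)}\,x_m .$$

- **Routing.** A type-$L$ task arriving in slot $t$ joins a uniformly random server in $\Gamma_L(W(t))$.
- **Scheduling.** A free server takes a task from its nonempty queue of smallest level.

The algorithm of [1] has $\sigma_n=c_n=1/\alpha_n$. Running it with estimates $\hat\alpha_n$ gives $\sigma_n=c_n=1/\hat\alpha_n$. We call $c$ *conservative* if
$$c_1\alpha_1\ge c_2\alpha_2\ge\dots\ge c_N\alpha_N .\tag{2}$$
This holds for $c_n=1/\alpha_n$ and for $c_n=1$. It holds for $c_n=1/\hat\alpha_n$ when $\hat\alpha_n/\hat\alpha_{n+1}\le\alpha_n/\alpha_{n+1}$ for all $n<N$.

### 3.1 Queue Dynamics

In each slot, arrivals are routed, free servers start tasks, and busy servers give one unit of service. Let $\eta_m(t)$ and $R_m(t)$ be the level and the remaining service time of the task in progress at $m$, both zero if there is none. Then $Z=(Q,\eta,R)$ is a Markov chain.

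We call the system *stable* if the empty state is reached in finite expected time from every state. The chain is then positive recurrent on the states reachable from the empty state.

## 4 Throughput Optimality

Define the true and the assumed log-slowdowns by
$$d_n=\log(\alpha_1/\alpha_n),\qquad s_n=\log(\sigma_n/\sigma_1).$$
Both sequences start at zero and increase strictly. We say that $\sigma$ is *compatible* with $\alpha$ if there is a nondecreasing function $h:[0,s_N]\to\mathbb R$ such that
$$h(x+s_n)=h(x)+d_n\qquad\text{for all } n \text{ and all } 0\le x\le s_N-s_n .\tag{3}$$

**Theorem 1.** *If $c$ is conservative, the following are equivalent.*

*(a) $\sigma$ is compatible with $\alpha$.*

*(b) Every $N$-level system is stable for every $\lambda\in\Lambda$.*

*(c) Every rack hierarchy is stable for every $\lambda\in\Lambda$.*

*Moreover, if (a) fails, there are a rack hierarchy and a vector $\lambda\in\Lambda$, depending only on $\alpha$ and $\sigma$, for which*
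$$\liminf_{t\to\infty}\|Q(t)\|_1/t>0\quad\text{almost surely.}$$
*This last statement holds for every $c$, conservative or not.*

Clearly (b) implies (c). Section 4.1 shows that (a) implies (b). Section 4.2 proves the last statement, so (c) implies (a).

### 4.1 Compatible Weights Give Stability

We prove slightly more. Let $\beta_1>\dots>\beta_N>0$ satisfy $\beta_n\le\alpha_n$. Suppose that $c$ satisfies (2), that $\sigma$ is compatible with $\beta$, and that $\lambda\in\Lambda(\beta)$. We show that the system is stable. The theorem needs only $\beta=\alpha$. The case $\lambda=0$ is trivial, so assume $\lambda\ne0$.

**Lemma 1.** *There are $x\in(0,\infty)^{\mathcal M}$, $\rho>0$ and a decomposition $f$ of $\lambda$ such that $f_{L,m}=0$ unless $m\in\Gamma_L(x)$, and*
$$\sum_L f_{L,m}/\beta_{\ell(L,m)}=\rho\quad\text{for every } m.$$

The function $h$ converts $x$ into server prices for which the same routing choices are optimal under the rates $\beta$.

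**Lemma 2.** *There are positive numbers $y_m$ and $\nu_L$ such that $y_m/\beta_{\ell(L,m)}\ge\nu_L$, with equality whenever $m\in\Gamma_L(x)$. Moreover, $\rho<1$.*

A *fluid path* consists of Lipschitz functions $q_m^n$, $g_{L,m}$ and $b_m^n$ on $[1,\infty)$. They represent queue lengths, cumulative routed tasks and cumulative service effort. We require that $q\ge0$, that $g$ and $b$ are nondecreasing, and that $\|q(1)\|_1\le1+C_A$. With $w_m=\sum_nc_nq_m^n$, the following must hold at each $t>1$ where all derivatives exist.

- **(F1)** $\dot q_m^n=\sum_{L:\ell(L,m)=n}\dot g_{L,m}-\alpha_n\dot b_m^n$, and $\sum_m\dot g_{L,m}=\lambda_L$.
- **(F2)** $\dot g_{L,m}=0$ unless $m\in\Gamma_L(w)$.
- **(F3)** If $q_m^n>0$, then $\sum_{l\le n}\dot b_m^l=1$ and $\dot b_m^l=0$ for $l>n$.

**Lemma 3.** *If there is an integer $T\ge2$ such that every fluid path has $q(T)=0$, then the system is stable.*

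Take a fluid path and define the Lipschitz function
$$V(t)=\max_m\ w_m(t)/x_m .$$
Fix $t>1$ at which $V>0$ and all derivatives, including $\dot V$, exist. Let $S$ be the set of servers attaining the maximum. For $m\in S$, the nonnegative function $V-w_m/x_m$ vanishes at $t$, so $\dot V=\dot w_m/x_m$.

Suppose that $m\in S$ and $\dot g_{L,m}>0$. By (F2), every $k\in\Gamma_L(x)$ satisfies
$$\sigma_{\ell(L,m)}x_mV=\sigma_{\ell(L,m)}w_m\le\sigma_{\ell(L,k)}w_k\le\sigma_{\ell(L,k)}x_kV\le\sigma_{\ell(L,m)}x_mV .$$
Equality holds throughout. Hence $m\in\Gamma_L(x)$ and $\Gamma_L(x)\subseteq S$.

Let $a_m=\sum_L\dot g_{L,m}/\alpha_{\ell(L,m)}$ be the rate at which work reaches $m$. Using $\beta\le\alpha$ and Lemmas 1 and 2,
$$\sum_{m\in S}y_ma_m\ \le\sum_{L:\Gamma_L(x)\subseteq S}\lambda_L\nu_L\ \le\ \sum_{m\in S}y_m\sum_L\frac{f_{L,m}}{\beta_{\ell(L,m)}}\ =\ \rho\sum_{m\in S}y_m .$$
So some $m\in S$ has $a_m\le\rho$.

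For this server, let $n$ be the smallest level with $q_m^n>0$. For $l<n$ we have $q_m^l=0$, and therefore $\dot q_m^l=0$. For $l>n$, (F1) and (F3) give $\dot q_m^l\ge0$. By (2),
$$\dot w_m=\sum_l c_l\alpha_l\frac{\dot q_m^l}{\alpha_l}\le c_n\alpha_n\sum_l\frac{\dot q_m^l}{\alpha_l}=c_n\alpha_n(a_m-1)\le-c_N\alpha_N(1-\rho).$$
Thus $\dot V\le-c_N\alpha_N(1-\rho)/\max_mx_m$ at almost every time at which $V>0$. Since $V(1)$ is bounded uniformly over fluid paths, Lemma 3 gives stability. ∎

The extra generality gives a guarantee for arbitrary routing weights.

**Corollary 1.** *Let $c$ be conservative, and put*
$$\delta=\inf_{\tau>0}\Big[\max_n(d_n-\tau s_n)-\min_n(d_n-\tau s_n)\Big].$$
*Every $N$-level system is stable for every $\lambda\in e^{-\delta}\Lambda$.*

**Proof:** Let $\delta(\tau)$ be the bracket. The inequalities defining $\Lambda$ are strict, so $\lambda\in e^{-\delta(\tau)}\Lambda$ for some $\tau>0$. Take $\beta_n=C\sigma_n^{-\tau}$, with $C$ chosen so that $\max_n\beta_n/\alpha_n=1$. Then $\beta_n\ge e^{-\delta(\tau)}\alpha_n$, so $\lambda\in\Lambda(\beta)$. The function $h(x)=\tau x$ shows that $\sigma$ is compatible with $\beta$. ∎

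### 4.2 Incompatible Weights Give Instability

We first extract a finite certificate of incompatibility, and then build a data center from it.

A *letter* is one of the symbols $\pm2,\dots,\pm N$. Set $d(\pm n)=\pm d_n$ and $s(\pm n)=\pm s_n$, and extend $d$ and $s$ additively to words. A *segment* of a cyclic word $e_1\cdots e_K$ is a run of between $1$ and $K$ cyclically consecutive letters. Indices are taken modulo $K$.

**Lemma 4.** *If $\sigma$ is not compatible with $\alpha$, there is a cyclic word $\omega=e_1\cdots e_K$ with $K\ge3$ such that:*

- **(W1)** *$d(\omega)<0\le s(\omega)$.*
- **(W2)** *$d(u)<d_N$ for every segment $u$ with at least two letters.*
- **(W3)** *The letter $+N$ occurs at most once.*

If $+N$ occurs, rotate $\omega$ so that $e_K=+N$. In that case $e_1$ and $e_{K-1}$ are negative, by (W2). Call an index $i$ *ordinary* if $e_i\ne+N$. The indices $1$ and $2$ are always ordinary.

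**Lemma 5.** *There are numbers $\pi_i^{\rm in}$ and $\pi_i^{\rm out}$, for ordinary $i$, such that:*

- **(P1)** *If $e_i=+n$, then $\pi_i^{\rm out}-\pi_i^{\rm in}=d_n$. If $e_i=-n$, then $0\le\pi_i^{\rm in}-\pi_i^{\rm out}<d_n$.*
- **(P2)** *If $i$ and $i+1$ are both ordinary, then $\pi_i^{\rm out}<\pi_{i+1}^{\rm in}$.*
- **(P3)** *All the numbers lie in $(0,d_N)$, except that $\pi_1^{\rm in}=d_N$ and $\pi_{K-1}^{\rm out}=0$ when $e_K=+N$.*

**The Servers:** Fix a multiple $J$ of three with $J\ge24K\alpha_1/\alpha_N$. For each ordinary $i$, create a group of three *hubs* and $J$ *helpers*. Distinct servers of group $i$ are at level $|e_i|$ from each other. Servers of different groups are at level $N$. This is a rack hierarchy.

If $e_i$ is positive, let $\mathrm{In}_i$ be the helpers of group $i$ and $\mathrm{Out}_i$ its hubs. If $e_i$ is negative, exchange these roles. Give each server $m\in\mathrm{In}_i$ the price $\pi_m=\pi_i^{\rm in}$, and each $m\in\mathrm{Out}_i$ the price $\pi_m=\pi_i^{\rm out}$. If $e_K=+N$, also set $\mathrm{In}_K=\mathrm{Out}_{K-1}$ and $\mathrm{Out}_K=\mathrm{In}_1$.

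By (P1) and (P3),
$$\pi_j\le\pi_m+d_{\ell(j,m)}\quad\text{for all servers } j,m.\tag{4}$$
Hence $\pi_m+d_{\ell(L,m)}\ge\pi_L:=\min_{j\in L}\pi_j$. Call $m$ *efficient* for $L$ if equality holds. The cheapest replicas of $L$ are efficient.

**The Types:** Only the following types have positive arrival rates.

- *Home types* are the hub triple of each group, and $J/3$ triples that partition the helpers of each group.
- *Probe types* link groups $i$ and $i+1$ whenever both indices are ordinary. For each $j\in\mathrm{In}_{i+1}$ there is one probe, consisting of $j$ and two fixed servers of $\mathrm{Out}_i$.

For every positive letter $e_i=+n$, including $+N$, the set $\mathrm{Out}_i$ is a hub triple. We call this home type *hot*. The set $\mathrm{In}_i$ consists of $J$ helpers at level $n$ from it, which we call its *pool*. Different pools are disjoint. By (P1) and (P3), the efficient servers of a hot type are exactly its three replicas and its pool.

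**The Load:** Define a decomposition in three steps.

1. Each probe puts load $1/(4J)$ on one of its two replicas in $\mathrm{Out}_i$.
2. Each hot type puts load $1/2$ on every server of its pool.
3. Each home type puts on each of its replicas the load that brings the total there to one. This load is at least $1/4$.

Let $\lambda^*$ be the resulting arrival vector. Take $\lambda=(1-\varepsilon)\lambda^*$, where $\varepsilon\in(0,1/2]$ is chosen below. Then $\lambda\in\Lambda$, and every hot type $H$ has $\lambda_H\ge J\alpha_N/4$.

Put $y_m=\exp(\pi_m)$ and $\nu_L=\exp(\pi_L)/\alpha_1$. Then $y_m/\alpha_{\ell(L,m)}\ge\nu_L$, with equality exactly for efficient pairs. The decomposition above uses only efficient pairs, so
$$\sum_L\lambda_L\nu_L=(1-\varepsilon)\sum_my_m .\tag{5}$$

**Lemma 6.** *For every $W\in[0,\infty)^{\mathcal M}$, at least one of the following holds.*

*(A) For some home or probe type $L$, the set $\Gamma_L(W)$ contains a server that is not efficient for $L$.*

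*(B) For some hot type $H$, we have $\Gamma_H(W)\subseteq H$.*

We show that a system without linear growth cannot afford (A) or (B) in every slot.

Let $G_{L,m}(t)$ count the type-$L$ tasks routed to $m$ before slot $t$. Let $p_{L,m}(t)$ equal $1/|\Gamma_L(W(t))|$ if $m\in\Gamma_L(W(t))$, and zero otherwise. The process
$$G_{L,m}(t)-\lambda_L\sum_{t'<t}p_{L,m}(t')$$
is a martingale with bounded increments, so it is $o(t)$ almost surely. Let $D_m^n(t)$ count the level-$n$ departures from $m$ before slot $t$. The strong law for service times gives $\sum_nD_m^n(t)/\alpha_n\le t+o(t)$ almost surely.

Fix a path with both properties, and suppose that $\|Q(t)\|_1/t\to0$ along a sequence of times tending to infinity. Along a subsequence, $G(t)/t$ converges to a decomposition $f$ of $\lambda$ with all loads at most one. By (5),
$$\sum_{L,m}f_{L,m}\Big(\frac{y_m}{\alpha_{\ell(L,m)}}-\nu_L\Big)\le\varepsilon\sum_my_m .$$
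The total flow on inefficient pairs is therefore at most a constant times $\varepsilon$.

In a slot where (A) holds, some inefficient pair has $\lambda_Lp_{L,m}\ge\lambda_L^*/(2M)>0$. So the upper frequency of (A) along the subsequence is at most $C\varepsilon$, where $C$ depends only on the construction and not on $\varepsilon$.

For a hot type $H$, the load constraints give $\sum_{m\in H}f_{H,m}\le3\alpha_1$. The upper frequency of slots with $\Gamma_H(W)\subseteq H$ is thus at most $3\alpha_1/\lambda_H$. There are at most $K$ hot types, so the upper frequency of (B) is at most $12K\alpha_1/(J\alpha_N)\le1/2$.

Choose $\varepsilon$ with $C\varepsilon<1/2$. The two frequencies then sum to less than one, which contradicts Lemma 6. This completes the proof of Theorem 1. ∎

Remark. This argument uses neither the formula for $W$ nor the priority order. It remains valid when $W(t)$ is any nonnegative congestion signal determined by the past.

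## 5 Explicit Results

**Theorem 2.**

*(i) The weights $\sigma_n=C\alpha_n^{-\theta}$ are compatible for all $C,\theta>0$. In particular, for $N=2$ every $\sigma$ is compatible.*

*(ii) For $N=3$, $\sigma$ is compatible if and only if*
$$\lfloor s_3/s_2\rfloor\le d_3/d_2\le\lceil s_3/s_2\rceil .$$

*(iii) Let $N\ge4$ and $\alpha_2\alpha_3>\alpha_1\alpha_N$, and let $d_3/d_2$ be irrational. Then only the weights in (i) are compatible.*

*(iv) Let $N=4$ and $\alpha_2\alpha_3<\alpha_1\alpha_4$, and let $d_2,d_3,d_4$ be linearly independent over $\mathbb Q$. Then every $\sigma$ in a neighborhood of $(1/\alpha_1,\dots,1/\alpha_4)$ is compatible.*

**Proof:** We normalize solutions of (3) by $h(0)=0$, so that $h(s_n)=d_n$.

(i) Take $h(x)=x/\theta$. For $N=2$, every increasing $\sigma$ has the stated form.

(ii) Write $s_3=ks_2+r$, with $k$ an integer and $0\le r<s_2$. A solution satisfies $d_3=kd_2+h(r)$. Here $0\le h(r)\le d_2$, and $h(r)=0$ if $r=0$. This is the stated condition.

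Conversely, under that condition there is a nondecreasing $h$ on $[0,s_2]$ with $h(0)=0$, $h(r)=d_3-kd_2$ and $h(s_2)=d_2$. Extend it by $h(x+s_2)=h(x)+d_2$. Then $h(s_3)=d_3$, which is all that (3) requires for $n=3$.

(iii) The hypothesis says that $d_2+d_3<d_N$. Let $h$ be a solution. If $s_N<s_2+s_3$, then
$$d_N-d_3=h(s_N-s_3)\le h(s_2)=d_2,$$
a contradiction. So $h$ is defined on $[0,s_2+s_3)$.

Consider the rotation of this interval that sends $x$ to $x+s_2$ if $x<s_3$, and to $x-s_3$ otherwise. After $i$ upward and $j$ downward steps from $0$, the position is $is_2-js_3$ and the value of $h$ is $id_2-jd_3$. Both stay bounded as $i+j\to\infty$. Hence $s_2=\theta d_2$ and $s_3=\theta d_3$ for a single $\theta>0$, and $h(x)=x/\theta$ on the orbit.

The orbit is dense because $s_3/s_2$ is irrational. By monotonicity, $h(x)=x/\theta$ on $[0,s_2]$. Equation (3) with $n=2$ extends this to $[0,s_N]$. So $s_n=\theta d_n$ for every $n$.

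(iv) Now $d_4<d_2+d_3$. Let $O$ be the set of points reachable from $0$ or $d_4$ by steps $\pm d_2,\pm d_3$ that stay in $[0,d_4]$. View $[0,d_4]$ as a proper arc of a circle of length $d_2+d_3$. Each step is the irrational rotation by $d_2$ or its inverse. Every forward and every backward orbit enters the complementary arc, so $O$ is finite.

Each $z\in O$ is a unique integer combination of $d_2,d_3,d_4$. Let $\hat z$ be the same combination of $s_2,s_3,s_4$. For $s$ close to $d$, the map $z\mapsto\hat z$ is strictly increasing on $O$. Define $h(\hat z)=z$ and interpolate linearly. Then $h$ is increasing and $h(s_4)=d_4$.

For $n=2,3$, adding $d_n$ is an increasing bijection from $O\cap[0,d_4-d_n]$ onto $O\cap[d_n,d_4]$. Both sets contain the endpoints of their intervals. The bijection sends consecutive points to consecutive points and adds $s_n$ to $\hat z$. So (3) holds at the interpolation nodes and between them. ∎

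**Three levels.** Suppose we know only an integer $k\ge1$ with $k\le d_3/d_2\le k+1$. Then $c=(1,1,1)$ and $\sigma=(1,4,2^{2k+1})$ are throughput optimal on every three-level system. The condition $\alpha_2^2>\alpha_1\alpha_3$, used in [2] for delay optimality, reads $d_3/d_2>2$. It is the first of the integer thresholds in (ii).

**Four levels.** The simulations in [1] use mean service times $1$, $10/9$, $5/3$ and $4$. Here $\alpha_2\alpha_3=0.54>0.25=\alpha_1\alpha_4$. No positive integer power of $10/9$ equals one of $5/3$, because of the prime $2$. So (iii) applies.

If GB-PANDAS is run with $3.99$ in place of $4$, its backlog therefore grows linearly on some rack hierarchy, at a load inside $\Lambda$. By Corollary 1, it still stabilizes $0.9975\,\Lambda$ on every system. If it is instead run with the square roots of all four means, the remote mean is wrong by a factor of two, yet it is throughput optimal on every system.

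## 6 Related Work

Earlier work falls into two groups. The first assumes known rates. Xie, Yekkehkhany and Lu [2] analyzed weighted-workload routing for three levels, and [1] extended it to $N$ levels and general service times. Dai and Harrison [5] proved maximal stability for general parallel server systems, and Xu [6] found the steady-state heavy-traffic limit. Stolyar's earlier MinDrift rule [4] allows convex costs of the true workload. When $c_n=1/\alpha_n$, the power laws of Theorem 2(i) are MinDrift with cost $W^{1+1/\theta}$, so that family of rules is his. Our contribution is to determine all routing weights that work on every system, for any conservative index.

The second group treats unknown rates. Yekkehkhany and Nagi [7] add exploration and estimation to GB-PANDAS. They also give a two-server example in which uncorrected wrong rates cause instability. Daghighi and Chen [8] simulate three-level systems with errors of up to 30% and observe little sensitivity. These two papers are the closest to our question, and neither characterizes the admissible errors. For two levels, the JSQ-Priority algorithm of Xie and Lu [3] is already throughput optimal by comparing queue lengths, in an architecture where idle servers take tasks from other queues. Stability of rate-free scheduling rules for parallel servers is studied in [9, 10].

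Several of our tools are classical. Lemma 3 is the fluid limit method [11], and maximum-type Lyapunov functions for routing appear in Foss and Chernova [12]. The construction of a potential from the absence of positive cycles, used in Lemma 4, follows Rockafellar's argument for cyclic monotonicity [13]. The threshold $d_2+d_3$ in Theorem 2 is the sum-of-periods threshold of Fine and Wilf [14].

## 7 Conclusion and Future Work

For conservative workload weights, equation (3) decides whether GB-PANDAS is throughput optimal on every $N$-level system. Coarse knowledge of the rates suffices for two or three levels. From four levels on, the admissible routing weights can shrink to exact power laws.

We have not determined whether compatible routing weights remain sufficient when (2) fails. This includes running the original algorithm with estimates that exaggerate a slowdown. We also do not know whether Corollary 1 can be sharpened to an exact worst-case loss. A further question is which compatible weights give the smallest delay in heavy traffic.

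## A Appendix

### A.1 Proof of Lemma 1

Consider pairs $(x,f)$, where $x$ is a probability vector on $\mathcal M$ and $f$ is a decomposition of $\lambda$. They form a compact convex set. Compute loads with the rates $\beta$. Map $(x,f)$ to the set of pairs $(x',f')$ such that:

- $x'$ is supported on the servers with the largest load under $f$;
- $f'_{L,m}=0$ unless $m\in\Gamma_L(x)$.

This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(x,f)$.

Suppose that some coordinate of $x$ is zero. Then $f$ sends all tasks to servers with $x_m=0$. Since $\lambda\ne0$, only such servers can have the largest load, which contradicts the condition on the support of $x$. Hence $x>0$, and all servers have the same positive load. ∎

### A.2 Proof of Lemma 2

In this proof, $d_n=\log(\beta_1/\beta_n)$ and $h$ solves (3). Put
$$\xi_m=\log x_m-\min_k\log x_k,\qquad\varphi_L=\min_m\big(\xi_m+s_{\ell(L,m)}\big).$$
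Some $\xi_k$ is zero, so $0\le\varphi_L\le s_N$. Every server carries load, so it lies in some $\Gamma_L(x)$. Hence $0\le\xi_m\le s_N$ for all $m$.

Fix $L$ and $m$, and let $n=\ell(L,m)$. If $\xi_m+s_n\le s_N$, then
$$h(\xi_m)+d_n=h(\xi_m+s_n)\ge h(\varphi_L).$$
Every $m\in\Gamma_L(x)$ falls under this case and gives equality. If $\xi_m+s_n>s_N$, then
$$h(\xi_m)+d_n\ge h(s_N-s_n)+d_n=h(s_N)\ge h(\varphi_L).$$
So we may take $y_m=\exp h(\xi_m)$ and $\nu_L=\exp(h(\varphi_L))/\beta_1$.

Finally, let $f'$ be a decomposition witnessing $\lambda\in\Lambda(\beta)$. Then
$$\rho\sum_my_m=\sum_L\lambda_L\nu_L\le\sum_my_m\sum_L\frac{f'_{L,m}}{\beta_{\ell(L,m)}}<\sum_my_m ,$$
so $\rho<1$. ∎

### A.3 Proof of Lemma 3

Put $|Z|=\|Q\|_1+\|R\|_1$. Take any sequence of initial states with norms $r\to\infty$. Drive all these systems with the same arrivals and the same i.i.d. sequence of service times for each pair $(m,n)$. Let $G_{L,m}(t)$ count routed tasks as in Section 4.2. Let $B_m^n(t)$ count the slots before $t$ that $m$ spends on level-$n$ tasks, excluding the task initially in progress.

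Scale time and space by $r$. The processes $Q$, $G$ and $B$ have bounded increments. So on each sample path, every subsequence has a further subsequence converging uniformly on compact sets to a Lipschitz limit $(q,g,b)$, with $\|q(1)\|_1\le1+C_A$. Almost surely, every such limit satisfies (F1)–(F3), for the following reasons.

- The number of level-$n$ departures from $m$ differs by at most one from a renewal counting process evaluated at $B_m^n(t)$. The strong laws for arrivals and renewals give (F1).
- If $m\notin\Gamma_L(w(t))$, a strict inequality excludes $m$. It persists near $t$ for large $r$, which gives (F2).
- Suppose that $t>1$ and $q_m^n(t)>0$. The initial task has left by slot $r$. On an interval of order $r$ around $rt$, server $m$ never idles and starts no task of level above $n$. At most one such task is already in progress. Its duration is $o(r)$, because the maximum of $O(r)$ i.i.d. integrable variables is $o(r)$ almost surely. This gives (F3).

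By hypothesis, $\|Q(Tr)\|_1/r\to0$ almost surely. This ratio is at most $1+TC_A$, so it also tends to zero in mean. Each $R_m(Tr)$ is at most the largest of $O(r)$ integrable service times, so its mean is $o(r)$. Therefore
$$\mathbb E_z\,|Z(T|z|)|\le|z|/2$$
for all $z$ outside a finite set $\mathcal P$.

Observe the chain at the times $t_0=0$ and $t_{k+1}=t_k+T|Z(t_k)|$, until it is found in $\mathcal P$. The expected norm at least halves at each step, so this takes expected time at most $2T|z|$.

From $\mathcal P$, the empty state is reached within a fixed number of slots with probability bounded below, because slots without arrivals have positive probability. The expected norm after these slots is bounded. Repeating the attempt gives a finite expected time to reach the empty state. ∎

### A.4 Proof of Lemma 4

Call a cyclic word $\omega$ *bad* if $s(\omega)\le0<d(\omega)$ and $s(u)\le s_N$ for every segment $u$. We first show that $\sigma$ is compatible if there is no bad word.

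Add a blank letter with $s=d=0$. Form a directed graph on $[0,s_N]$ with an edge $x\to x'$, of label $e$ and weight $d(e)$, whenever $x'-x\ge s(e)$. The nonblank labels of a closed path form a word with total $s$-value at most zero. All its segments have $s$-value at most $s_N$. Since this word is not bad, the path has weight at most zero.

Let $h(x)$ be the supremum of the weights of paths from $0$ to $x$. The blank edge $0\to x$ and the edge $x\to0$ labelled $-N$ show that $0\le h(x)\le d_N$. Every edge satisfies $h(x')\ge h(x)+d(e)$. Blank edges give monotonicity, and the edges labelled $\pm n$ between $x$ and $x+s_n$ give (3).

So an incompatible $\sigma$ has a bad word. Let $\omega$ be a shortest one. It has at least three letters, because $s$ and $d$ have the same sign on every word of one or two letters.

If a segment $v$ of $\omega$ has $d(v)>d_N$, then the cyclic word $v(-N)$ is bad. Indeed, its $s$-value is at most zero and its $d$-value is positive. Its segments that avoid the new letter are segments of $\omega$. The others have the form $v_2(-N)v_1$, where $v_1$ and $v_2$ are empty or are segments of $\omega$. Their $s$-value is at most $2s_N-s_N=s_N$.

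This observation has two consequences.

- Suppose that a segment $u$ with at least two letters has $d(u)\le-d_N$. Its complement $v$ has $d(v)>d_N$, so $v(-N)$ is a shorter bad word.
- Suppose that $\omega=(-N)v(-N)v'$, up to rotation. Then $d(v)+d(v')>2d_N$, so $v(-N)$ or $v'(-N)$ is a shorter bad word.

Both are impossible. Changing the sign of every letter of $\omega$ gives (W1)–(W3). ∎

### A.5 Proof of Lemma 5

Put $d_\kappa(e)=d(e)+3\kappa$ for $e\ne+N$, and $d_\kappa(+N)=d_N$. By (W1) and (W2), we can choose $\kappa\in(0,d_N/3)$ so small that $d_\kappa(\omega)<0$ and $d_\kappa(u)<d_N-3\kappa$ for every segment $u$ other than the single letter $+N$.

Let $\zeta_i$ be the largest of zero and the values $d_\kappa(u)$ over segments $u$ ending at $i$. A segment of full length never attains this maximum, so a maximizer can be extended by one letter. This gives
$$\zeta_i\ge\zeta_{i-1}+d_\kappa(e_i).\tag{6}$$
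For ordinary $i$ we have $0\le\zeta_i<d_N-3\kappa$. If $e_K=+N$, then $\zeta_K=d_N$, and (6) forces $\zeta_{K-1}=0$.

For ordinary $i$, define
$$\pi_i^{\rm in}=\zeta_{i-1}+2\kappa,\qquad
\pi_i^{\rm out}=\begin{cases}\pi_i^{\rm in}+d_n,& e_i=+n,\\ \min\{\pi_i^{\rm in},\ \zeta_i+\kappa\},& e_i=-n.\end{cases}$$
By (6), $0<\pi_i^{\rm out}\le\zeta_i+\kappa$ in both cases, which gives (P2). For $e_i=-n$, (6) also gives
$$\pi_i^{\rm in}\le\zeta_i+d_n-\kappa ,\tag{7}$$
and (P1) follows. All the numbers lie in $(0,d_N)$, except $\pi_1^{\rm in}$ when $e_K=+N$.

In that case, lower $\pi_1^{\rm in}$ to $d_N$ and lower $\pi_{K-1}^{\rm out}$ to $0$. Neither number appears in (P2), and they belong to different indices because $K\ge3$. Property (P1) still holds at index $1$, since $\pi_1^{\rm out}=\zeta_1+\kappa<d_N$. It holds at index $K-1$ by (7) and $\zeta_{K-1}=0$. ∎

### A.6 Proof of Lemma 6

Suppose that neither (A) nor (B) holds.

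If $W_m=0$, then $m\in\Gamma_L(W)$ for every $L$. Take for $L$ a home type of helpers in another group. Then $\pi_m+d_N\ge d_N>\pi_L$, so (A) holds. Hence $W>0$.

Put $\xi_m=\log W_m$. For a nonempty set $X$ of servers, let
$$\Phi(X)=\min_{j\in X}\ \min_m\big(\xi_m+s_{\ell(j,m)}\big).$$
For a type $L$, the set $\Gamma_L(W)$ consists of the servers $m$ with $\xi_m+s_{\ell(L,m)}=\Phi(L)$.

We first show that, for every $i$,
$$\Phi(\mathrm{Out}_i)-\Phi(\mathrm{In}_i)\ge s(e_i).\tag{8}$$

Let $e_i=-n$. For $j\in\mathrm{In}_i$, $k\in\mathrm{Out}_i$ and any $m$, inequality (1) gives $s_{\ell(j,m)}\le s_n+s_{\ell(k,m)}$. So $\Phi(\mathrm{In}_i)\le\Phi(\mathrm{Out}_i)+s_n$.

Let $e_i=+n$, where $n=N$ is allowed. Since (B) fails, the hot type $H=\mathrm{Out}_i$ has a server $m\in\Gamma_H(W)$ outside $H$. Since (A) fails, $m$ lies in the pool $\mathrm{In}_i$. So $\Phi(\mathrm{Out}_i)=\xi_m+s_n\ge\Phi(\mathrm{In}_i)+s_n$. This proves (8).

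Next, if $i$ and $i+1$ are both ordinary, then
$$\Phi(\mathrm{In}_{i+1})>\Phi(\mathrm{Out}_i).\tag{9}$$
Suppose not. Choose $j\in\mathrm{In}_{i+1}$ and $m$ with $\xi_m+s_{\ell(j,m)}=\Phi(\mathrm{In}_{i+1})$, and let $L$ be the probe of $j$. Its other two replicas lie in $\mathrm{Out}_i$, so $\Phi(L)=\xi_m+s_{\ell(j,m)}$. Hence $m\in\Gamma_L(W)$ and $\ell(L,m)=\ell(j,m)$. By (4) and (P2),
$$\pi_m+d_{\ell(L,m)}\ge\pi_j>\pi_L .$$
This is (A), a contradiction, so (9) holds.

If $i$ or $i+1$ is not ordinary, then $\mathrm{In}_{i+1}=\mathrm{Out}_i$ by definition. Add (8) and (9) around the cycle. Inequality (9) occurs at least once, at $i=1$, so we obtain $0>s(\omega)$. This contradicts (W1). ∎
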